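\documentclass[11pt]{article}
\usepackage[square,numbers,comma,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lem}{\indent{\sc Lemma}}
\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{thm}{\indent{\sc Theorem}}
\theoremstyle{definition}
\newtheorem{rmk}{\indent{\sc Remark}}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A speed limit for the diffusion approximation of Adaptive MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Adaptive Markov Chain Monte Carlo (AMCMC) algorithm retunes its proposal while it runs. Basak and Biswas reduced one such algorithm, which steers a rescaled rejection rate towards a level $q>0$, to a degenerate diffusion. They left open how its rate of convergence compares with that of the non-adaptive diffusion. We show that this rate has a ceiling which depends on $q$ alone. For every positive, locally Lipschitz target density on $\mR^d$ with all moments finite, the semigroup is at distance at least $e^{-\pi q^2t/4}$ from any invariant law at every time $t$, in the $L^2$ operator norm and in every weighted supremum norm. The Laplace density attains the $L^2$ bound. Without a moment assumption the bound holds with exponent $9\pi q^2/4$. For positive, even, log-concave targets on the line, the non-adaptive diffusion tuned to the level $q$ has spectral gap at least $\pi q^2/4$, so the adaptive one is never faster in $L^2$. For the standard Normal target and a nonzero starting point, the mean decays with an exponent between $2\pi q^2/9$ and $\pi q^2/4$, and both constants are optimal.
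\end{abstract}

\textbf{Keywords and phrases}: Adaptive MCMC, Diffusion approximation, Lower bounds, Rate of convergence, Time change.\\
\textbf{AMS Subject classification: 60J22, 60J60, 60F10, 65C05}

\section{Introduction}

The Random Walk Metropolis sampler explores a target density by proposing a random displacement and then accepting or rejecting it. Its efficiency depends on the scale of the displacement. Roberts, Gelman and Gilks \citep{RGG} showed, for product targets in high dimension, that a good scale can be recognised from the acceptance rate.

In Adaptive MCMC (AMCMC), which goes back to Haario \textit{et al.} \citep{Haario}, the algorithm does the tuning itself. General conditions for its convergence were given by Roberts and Rosenthal \citep{RR}. Basak and Biswas \citep{BB1} considered a sampler which enlarges its scale after an acceptance and reduces it after a rejection. They derived a diffusion limit $(X_t,\theta_t)$ for the state and the scale, with one parameter $q$, the desired rejection rate after rescaling.

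In \citep{BB2} the same authors studied this diffusion for the standard Normal target. They argued that its speed is governed by $\int_0^t\theta_u^2\,du$, and gave the asymptotic lower bound $\pi q^2t$ for the mean of this integral when $X_0=0$. They suggested that an almost sure bound might permit a direct comparison with the diffusion limit of standard MCMC (SMCMC); see \citep[Remarks 6 and 7]{BB2}.

Here we determine how good a bound on the rate can be. For every positive, locally Lipschitz target with all moments finite, in every dimension, the exponential rate of convergence in operator norm is at most $\pi q^2/4$, and this constant is attained. No convexity, symmetry or regularity of the tails is needed. For even log-concave targets on the line the same number is a \emph{lower} bound for the spectral gap of SMCMC tuned to the level $q$. This settles the $L^2$ comparison for that class. For the Normal target, adaptation loses a factor of at least $2\pi$.

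The reason is a cancellation. Holding a Langevin diffusion in a region where the log-density has average slope $b$ costs about $b^2/8$ in log-probability per unit time. While it is held there, the adaptation reduces its speed to at most $2\pi q^2/b^2$. The product does not involve $b$. To find a suitable region for an arbitrary target, we choose it at random, in such a way that the target drops out of the calculation.

Earlier lower bounds are of a different kind. Atchad\'e and Wang \citep{AW} give an adaptive resampling scheme whose error has order $1/n$. Brown and Rosenthal \citep{BR} treat arbitrary adaptation plans. Their bounds depend on the tails of the target and need a growth condition uniform in the tuning parameter. The bounds of Brown and Jones \citep{BJ} for non-adaptive chains use a small acceptance probability, whereas in the diffusion limit this probability tends to one. Time-changed samplers are studied by Bertazzi and Vasdekis \citep{BV}, and by Leimkuhler \textit{et al.} \citep{LLW}, whose clock is also driven by a moving average of the size of the gradient. We know of no earlier ceiling on the rate of the diffusion of \citep{BB1}.

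Several of our tools are classical. The change of measure is the one behind the Donsker--Varadhan lower bound \citep{DV}. Bounding a rate by the behaviour at infinity is familiar from work on the essential spectrum; see Brooks \citep{Brooks} and Wu \citep{Wu}. The estimate for SMCMC is Cheeger's inequality in the form given by Bobkov \citep{Bobkov}.

Section \ref{sec:def} recalls the diffusion. Section \ref{sec:main} states the main result (Theorem \ref{thm:main}) and three complements, and its subsections prove them. Section \ref{sec:conc} lists what remains open.

\section{Definitions}\label{sec:def}

Let $\psi=e^{-V}$ be the target density and fix $q>0$. For large $n$, the algorithm of \citep{BB1} performs the following steps once in every $1/n$ units of time.
\begin{enumerate}
\item From $(X,\theta)$, propose $X'=X+\theta Z/\sqrt n$, where $Z$ is standard Normal.
\item With probability $\min\{1,\psi(X')/\psi(X)\}$ move to $X'$ and put $\xi=1$. Otherwise stay at $X$ and put $\xi=0$.
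\item Multiply $\theta$ by $\exp\{n^{-1/2}(\xi-1+qn^{-1/2})\}$.
\end{enumerate}
SMCMC omits the third step. We write
\[
g=|\nabla V|,\qquad c=\frac1{\sqrt{2\pi}},\qquad \kappa=\frac{q^2}{c^2}=2\pi q^2,\qquad \Lambda=\frac\kappa8=\frac{\pi q^2}{4}.
\]

\begin{thm}[from \citep{BB1}]\label{thm:limit}
On the line, under the regularity and linear growth assumptions on $V'$ made in \citep{BB1}, the algorithm converges weakly as $n\to\infty$ to the solution of
\begin{equation}\label{sde}
dX_t=-\frac{\theta_t^2}{2}\nabla V(X_t)\,dt+\theta_t\,dW_t,\qquad
d\theta_t=\theta_t\bigl(q-c\,\theta_t\,g(X_t)\bigr)\,dt .
\end{equation}
SMCMC converges to the solution of the first equation with $\theta_t$ constant.
\end{thm}

Theorem \ref{thm:limit} serves only as motivation. Our results concern (\ref{sde}) on $\mR^d\times(0,\infty)$, started from a point $(x_0,\theta_0)$. \emph{Throughout, $\psi$ is a positive, locally Lipschitz probability density on $\mR^d$.} We fix a locally bounded Borel version of $\nabla V$. The solution is constructed in Section \ref{sec:clock}, and $P_t$ denotes its semigroup. We write $m(f)$ for the integral of $f$ against a measure or density $m$.

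Let $L=\frac12(\Delta-\nabla V\cdot\nabla)$. The SMCMC diffusion with scale $\theta$ has generator $\theta^2L$, and its rescaled rejection rate at $x$ is $c\theta g(x)$. The stationary mean of this rate equals $q$ when $\theta$ is
\[
\theta_*=\frac{q}{c\,\psi(g)} .
\]
We write $P_t^*$ for the SMCMC semigroup with this scale.

For an open set $H\subset\mR^d$ containing $x_0$, let $\tau_H$ be the exit time of $X$ from $H$, and put
\[
\underline\gamma(H)=\liminf_{t\to\infty}\frac{-\log P(\tau_H>t)}{t},\qquad
\overline\gamma(H)=\limsup_{t\to\infty}\frac{-\log P(\tau_H>t)}{t}.
\]

\section{Main result}\label{sec:main}

For $0\le k<\infty$ define
\[
\Lambda_k=\Bigl(\frac{k+3}{k+1}\Bigr)^2\Lambda,\qquad\text{and put }\Lambda_\infty=\Lambda .
\]

\begin{thm}\label{thm:main}
Let $d\ge1$, $q>0$ and $k\in[0,\infty]$. Suppose that $\psi$ has a finite moment of order $k$ (of every order if $k=\infty$).
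\begin{enumerate}
\item[(a)] For every open half-space $H$, every $x_0\in H$ and every $\theta_0>0$, we have $\overline\gamma(H)\le\Lambda_k$.
\item[(b)] If $\mu$ is an invariant probability of (\ref{sde}), then
\[
\|P_t-\mu\|\ \ge\ e^{-\Lambda_kt}\qquad\text{for every }t>0 .
\]
Here $\|\cdot\|$ is the operator norm on $L^p(\mu)$ for any $1<p<\infty$, or the operator norm induced by $\sup|f|/\Phi$ for any finite Borel function $\Phi\ge1$ with $\mu(\Phi)<\infty$.
\item[(c)] If $\psi$ is invariant under reflection in a hyperplane which does not contain $x_0$, then for every probability $\nu$ on $\mR^d$,
\[
\liminf_{t\to\infty}\frac1t\log\bigl\|P(X_t\in\cdot)-\nu\bigr\|_{TV}\ \ge\ -\Lambda_k .
\]
\end{enumerate}
\end{thm}

The case $k=0$ covers all targets, with $\Lambda_0=9\pi q^2/4$. No identification of the limit law is needed. An invariant probability exists whenever $\psi(g^2)<\infty$; see Remark \ref{rmk:exist}.

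The next theorem says that $\Lambda$ separates the adaptive diffusion from the standard one.

\begin{thm}\label{thm:compare}
Let $d=1$ and let $\psi$ be even and log-concave. For every $q>0$, every invariant probability $\mu$ of (\ref{sde}) and every $t>0$,
\[
\|P_t^*-\psi\|_{L^2(\psi)}\ \le\ e^{-\pi q^2t/4}\ \le\ \|P_t-\mu\|_{L^2(\mu)} .
\]
For the standard Normal target the left side equals $e^{-2\pi\Lambda t}$.
\end{thm}

The constant $\Lambda$ cannot be lowered. Moreover, no single finite moment is enough to obtain it in Theorem \ref{thm:main}(a).

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $\psi(x)=\frac12e^{-|x|}$ on $\mR$. Then $\mu=\psi\otimes\delta_{q/c}$ is invariant and $\|P_t-\mu\|_{L^2(\mu)}=e^{-\Lambda t}$ for all $t>0$. Equality also holds in Theorem \ref{thm:main}(c), with $k=\infty$ and $\nu=\psi$.
\item[(b)] Let $\psi$ be bounded on $\mR^d$, with all moments finite. Suppose that $V$ is $C^2$ outside a compact set, and that $\liminf g>0$ and $\Delta V/g^2\to0$ as $|x|\to\infty$. Then for every $q,\delta>0$ there is an $R$ such that
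\[
\Lambda-\delta\le\underline\gamma(H)\le\overline\gamma(H)\le\Lambda
\]
for every open half-space $H\subset\{|x|>R\}$ and every starting point with $x_0\in H$.
\item[(c)] Let $\psi(x)\propto(1+|x|)^{-\alpha}$ on $\mR$ with $\alpha>1$. Let $q\le1/(2\pi)$ and $x_0\in H=(0,\infty)$. Then
\[
(1+1/\alpha)^2\Lambda\le\underline\gamma(H)\le\overline\gamma(H)\le(1+2/\alpha)^2\Lambda .
\]
\end{enumerate}
\end{thm}

Finally we treat $E(X_t)$ for the Normal target, the first quantity by which speed is measured in \citep{BB2}.

\begin{thm}\label{thm:normal}
Let $\psi$ be the $N(0,1)$ density and fix $x_0\ne0$ and $\theta_0>0$. Let $\underline\lambda(q)$ and $\overline\lambda(q)$ be the lower and upper limits of $-t^{-1}\log|E(X_t)|$ as $t\to\infty$. Then for every $q>0$,
\[
\frac{2\pi}{9}\,q^2\ \le\ \underline\lambda(q)\ \le\ \overline\lambda(q)\ \le\ \frac{\pi}{4}\,q^2 .
\]
Both $\underline\lambda(q)/q^2$ and $\overline\lambda(q)/q^2$ tend to $2\pi/9$ as $q\to0$, and to $\pi/4$ as $q\to\infty$.
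\end{thm}

Sections \ref{sec:clock}--\ref{sec:rates} prove Theorem \ref{thm:main}. The three subsections after them prove Theorems \ref{thm:compare}, \ref{thm:sharp} and \ref{thm:normal} in turn.

\subsection{The process as a time change}\label{sec:clock}

We write an open half-space as $H=\{z>0\}$, where $z(x)=\mathbf e\cdot x-R$ and $|\mathbf e|=1$. We need the following standard fact.

\begin{prop}\label{prop:erg}
Let $H$ be $\mR^d$ or an open half-space, and let $m$ be a positive, locally Lipschitz probability density on $H$. In the half-space case assume that $m\{z<\delta\}=o(\delta^2)$ as $\delta\downarrow0$. Then from every starting point in $H$ the weak solution of
\[
dY_s=\tfrac12\nabla\log m(Y_s)\,ds+dB_s
\]
exists for all time and stays in $H$. For every locally bounded Borel $f\ge0$ on $H$, $s^{-1}\int_0^sf(Y_v)\,dv\to m(f)\in[0,\infty]$ almost surely.
\end{prop}

\textbf{Proof:} The solution, killed when it has left every compact subset of $H$, is the diffusion of the irreducible Dirichlet form $\frac12m(|\nabla f|^2)$ with core $C_c^\infty(H)$. Consider $\chi_n=\min\{1,(nz-1)_+,(2-|x|/n)_+\}$, with the middle term omitted if $H=\mR^d$. These functions have compact support in $H$, tend to $1$, and satisfy $m(|\nabla\chi_n|^2)\to0$. Hence the form is recurrent, and so conservative, by \citep[Theorem 1.6.3]{FOT}. The ergodic theorem \citep[Theorem 4.7.3]{FOT}, with truncation if $m(f)=\infty$, gives the claim for almost every starting point. The drift is locally bounded, so by Girsanov's theorem the law at any positive time is absolutely continuous. The Markov property extends the claim to every starting point. \done

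Let $Y$ be the diffusion with generator $L$ started at $x_0$; this is the case $H=\mR^d$, $m=\psi$. Along its path define
\begin{equation}\label{ode}
\vt_s'=\frac q{\vt_s}-c\,g(Y_s),\qquad \vt_0=\theta_0,\qquad T(s)=\int_0^s\vt_v^{-2}\,dv .
\end{equation}
On bounded time intervals $g(Y)$ is bounded, so $\vt$ stays away from zero. Also $\vt_s^2\le\theta_0^2+2qs$. Thus $T$ is an increasing bijection of $[0,\infty)$, and its inverse $S$ satisfies
\begin{equation}\label{Sbound}
S(t)\le\theta_0^2\,(e^{2qt}-1)/(2q).
\end{equation}
The pair $(X_t,\theta_t)=(Y_{S(t)},\vt_{S(t)})$ solves (\ref{sde}), and $S(t)=\int_0^t\theta_u^2\,du$. Undoing the time change shows that every solution has this form. So (\ref{sde}) defines a non-explosive strong Markov process, unique in law.

\begin{lem}\label{lem:clock}
For every continuous path $Y$ and every $s>0$,
\[
\frac1s\Bigl(\int_0^sg(Y_v)\,dv-\frac{\theta_0}{c}\Bigr)_+^2\ \le\ \kappa\,T(s)\ \le\ \int_0^sg(Y_v)^2\,dv+\frac\kappa q\log\Bigl(1+\frac{2qs}{\theta_0^2}\Bigr).
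\]
\end{lem}

\textbf{Proof:} Integrating (\ref{ode}) and using $\vt_s>0$ gives
\begin{equation}\label{key}
q\int_0^s\vt_v^{-1}\,dv\ \ge\ c\int_0^sg(Y_v)\,dv-\theta_0 .
\end{equation}
By the Cauchy--Schwarz inequality the left side is at most $q\sqrt{sT(s)}$. This is the lower bound. For the upper bound, integrate
\[
(\log\vt)'=\frac q{\vt^2}-\frac{cg}{\vt}\ \ge\ \frac q{2\vt^2}-\frac{c^2g^2}{2q}
\]
and use $\vt_s^2\le\theta_0^2+2qs$. \done

\begin{rmk}\label{rmk:exist}
If $\psi(g^2)<\infty$, then (\ref{sde}) has an invariant probability. To see this, take $Y$ stationary on the whole time axis. The equation $(\vt^2)'=2q-2cg(Y)\vt$ preserves order, so its solutions started from $0$ at time $-n$ increase with $n$. Choose $K$ with $q/K<c\psi(g)$. At time $s$ all these solutions are at most $K+\sup_{u\le s}\int_u^s(q/K-cg(Y_v))\,dv$, which is finite by the ergodic theorem. Their limit is a positive stationary solution, determined by the past of $Y$. Let $\nu_0$ be the law of $(Y_0,\vt_0)$. Lemma \ref{lem:clock} and the ergodic theorem give $\nu_0(\theta^{-2})\le\psi(g^2)/\kappa$. Hence the measure $\theta^{-2}\nu_0$, which is invariant for the time-changed process, is finite.
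\end{rmk}

\subsection{Probability of staying in a half-space}

Fix $H=\{z>0\}$ and $x_0\in H$.

\subsubsection{A change of measure}

Let $h$ be a smooth positive function on $(0,\infty)$ and put $u=h'(z)/h(z)$, a function on $H$. Call $h$ \emph{admissible} if $h(z)\psi$ can be normalised to a density $m$ on $H$ which satisfies the hypothesis of Proposition \ref{prop:erg} and has $m(u^2)<\infty$. Let $Q$ be the law of
\[
dY_s=\tfrac12\bigl(u(Y_s)\,\mathbf e-\nabla V(Y_s)\bigr)\,ds+dB_s,\qquad Y_0=x_0 .
\]
This is the diffusion of Proposition \ref{prop:erg}. Under $Q$ we still define $\vt$ and $T$ from the path by (\ref{ode}), with the same $g$.

\begin{lem}\label{lem:tilt}
Let $h$ be admissible and $a>0$. If $Q(\kappa T(s)>as)\to1$ as $s\to\infty$, then $\overline\gamma(H)\le\Lambda\,m(u^2)/a$.
\end{lem}

\textbf{Proof:} Let $\sigma$ be the exit time of $Y$ from $H$, so that $\tau_H=T(\sigma)$. Apply Girsanov's theorem up to the exit times of compact sets which exhaust $H$. Under $Q$ these times tend to infinity, so monotone convergence gives
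\[
P\bigl(\sigma>s,\ \kappa T(s)>as\bigr)=E_Q\bigl[e^{-M_s};\ \kappa T(s)>as\bigr],
\]
where
\[
M_s=\frac12\int_0^su(Y_v)\,\mathbf e\cdot dB_v+\frac18\int_0^su(Y_v)^2\,dv .
\]
By Proposition \ref{prop:erg} and the strong law for continuous local martingales, $M_s/s\to m(u^2)/8$ almost surely under $Q$. So for any $\delta>0$ and all large $s$,
\[
P(\tau_H>as/\kappa)\ \ge\ \tfrac12\exp\{-s(m(u^2)/8+\delta)\}.
\]
Put $s=\kappa t/a$ and let $\delta\downarrow0$. \done

\subsubsection{Choice of the new measure}

We want $u$ to be nearly constant under $m$, although all we know about $\psi$ is one moment.

\begin{lem}\label{lem:gamma}
Let $0\le k<\infty$ and $\psi(|x|^k)<\infty$. There is an admissible $h$ for which
\[
0<m(u^2)\le\Bigl(\frac{k+3}{k+1}\Bigr)^2m(u)^2\qquad\text{and}\qquad m(g)\ge|m(u)| .
\]
\end{lem}

\textbf{Proof:} For $b>0$ let $h_b(z)=z^{2k+4}e^{-bz}$. Denote the associated density by $m_b$, and note that $u_b=(2k+4)/z-b$. The functions $h_b$ and $u_b^2h_b$ are bounded, and $m_b\{z<\delta\}=O(\delta^4)$. So every $h_b$ is admissible, and clearly $m_b(u_b^2)>0$.

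\underline{Step 1:} We choose $b$ at random. Let $\Xi$ have density proportional to $z^k\psi$ on $H$. Let $G$ be independent of $\Xi$, with the Gamma law of shape $k+4$ and scale $1$. Put $\beta=G/z(\Xi)$. The joint density of $(\Xi,\beta)$ at $(x,b)$ is proportional to
\[
z^k\psi(x)\cdot(bz)^{k+3}e^{-bz}\cdot z=b^{k+3}\,h_b(z)\,\psi(x).
\]
Hence the conditional density of $\Xi$ given $\beta=b$ is $m_b$. On the other hand, the law of
\[
U=\frac{u_\beta(\Xi)}{\beta}=\frac{2k+4}{G}-1
\]
does not depend on $\psi$. From $E(G^{-1})=1/(k+3)$ and $E(G^{-2})=1/((k+2)(k+3))$ we get
\[
E(U)=\frac{k+1}{k+3},\qquad E(U^2)=1 .
\]
By Jensen's inequality,
\[
E\bigl[E(U\mid\beta)^2\bigr]\ \ge\ \Bigl(\frac{k+1}{k+3}\Bigr)^2=\Bigl(\frac{k+1}{k+3}\Bigr)^2E\bigl[E(U^2\mid\beta)\bigr].
\]
Now $E(U^j\mid\beta=b)=b^{-j}m_b(u_b^j)$ for $j=1,2$. So some $b>0$ satisfies the first claim. Fix it, and drop the subscript.

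\underline{Step 2:} For the second claim we may assume $m(g)<\infty$. Extended by zero, $m$ is locally Lipschitz and integrable on $\mR^d$. Its derivative in the direction $\mathbf e$ is $(u-\mathbf e\cdot\nabla V)m$. This is integrable, and therefore has integral zero. Thus $|m(u)|=|m(\mathbf e\cdot\nabla V)|\le m(g)$. \done

\textbf{Proof of Theorem \ref{thm:main}(a):} Let $k<\infty$ and take $h$ from Lemma \ref{lem:gamma}. By Lemma \ref{lem:clock} and Proposition \ref{prop:erg}, almost surely under $Q$,
\[
\liminf_{s\to\infty}\kappa T(s)/s\ \ge\ m(g)^2\ \ge\ m(u)^2>0 .
\]
So Lemma \ref{lem:tilt} applies to every $a\in(0,m(u)^2)$, and $\overline\gamma(H)\le\Lambda\,m(u^2)/m(u)^2\le\Lambda_k$. If all moments are finite, let $k\to\infty$. \done

\subsection{From half-spaces to rates of convergence}\label{sec:rates}

\textbf{Proof of Theorem \ref{thm:main}(b):} Fix $t>0$. Let $H=\{x_1>R\}$, let $A=H\times(0,\infty)$, and let $J$ be multiplication by $1_A$. In each of the norms, $\|J\|\le1$. The operator $f\mapsto1_A\,\mu(1_Af)$ has norm at most $\delta_R$, where $\delta_R=\mu(A)$ in $L^p(\mu)$ and $\delta_R=\mu(1_A\Phi)$ in the weighted norm. Hence
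\begin{equation}\label{JPJ}
N_R:=\|JP_tJ\|\le\|P_t-\mu\|+\delta_R,\qquad\text{and }\delta_R\to0\text{ as }R\to\infty .
\end{equation}
By the Markov property, $P_y(\tau_H>nt)\le(JP_tJ)^n1(y)$ for every starting point $y\in A$. Let $\lambda>\Lambda_k$. Part (a) gives
\begin{equation}\label{blow}
e^{\lambda nt}\,(JP_tJ)^n1(y)\to\infty\qquad\text{as }n\to\infty,\text{ for every }y\in A .
\end{equation}
In the weighted norm, $(JP_tJ)^n1(y)\le\Phi(y)N_R^n$, so $N_R\ge e^{-\lambda t}$.

In $L^p(\mu)$ we have $\mu((JP_tJ)^n1)\le N_R^n$. By Proposition \ref{prop:erg}, $Y$ spends positive time in $H$ almost surely from every starting point, and hence so does $X$. Invariance then forces $\mu(A)>0$. So (\ref{blow}) and Fatou's lemma give $N_R\ge e^{-\lambda t}$ again.

In both cases let $\lambda\downarrow\Lambda_k$, and then let $R\to\infty$ in (\ref{JPJ}). \done

\textbf{Proof of Theorem \ref{thm:main}(c):} Let $H$ and $H'$ be the two open sides of the hyperplane, with $x_0\in H$. Started on the hyperplane, $X$ has a reflection invariant law. The strong Markov property at $\tau_H$ gives
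\[
P(X_t\in H)-P(X_t\in H')=P(\tau_H>t).
\]
Therefore
\[
2\,\|P(X_t\in\cdot)-\nu\|_{TV}\ \ge\ \bigl|P(\tau_H>t)-\nu(H)+\nu(H')\bigr| .
\]
If $\nu(H)=\nu(H')$, apply part (a). Otherwise the right side has a positive limit, because $\tau_H<\infty$ almost surely. \done

\begin{rmk}
Diminishing adaptation does not remove the ceiling. Multiply the drift of $\theta_t$ in (\ref{sde}) by a deterministic, positive $C^1$ gain $\omega(t)$ with $\limsup_{t\to\infty}(1/\omega)'(t)\le0$, for example $\omega(t)=(1+t)^{-1/2}$. Then $\vt'=\omega(T)(q/\vt-cg)$, so
\[
\frac{d}{ds}\,\frac{\vt}{\omega(T)}=\frac{q+(1/\omega)'(T)}{\vt}-cg .
\]
Also $ds/\vt=\theta\,dt$ and $\theta_t\le\theta_0\exp(q\int_0^t\omega)$. So for each $\delta>0$, inequality (\ref{key}) holds with $q+\delta$ in place of $q$ and a deterministic constant in place of $\theta_0$. The proofs of parts (a) and (c) then give the same conclusions.
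\end{rmk}

\subsection{Comparison of Adaptive and Standard MCMC}

\textbf{Proof of Theorem \ref{thm:compare}:} A log-concave density has all moments, so the right inequality is Theorem \ref{thm:main}(b).

For the left inequality, let $\Psi$ be the distribution function of $\psi$ and let $I=\inf\psi/\min\{\Psi,1-\Psi\}$. Cheeger's inequality states that $\mathrm{Var}_\psi(f)\le4I^{-2}\psi(f'^2)$. For a log-concave density, $I$ is twice the value of $\psi$ at the median; see \citep{Bobkov} for both facts. Since $\psi$ is even and unimodal,
\[
I=2\psi(0)=\int|\psi'|\,dx=\psi(g).
\]
So the self-adjoint generator $\theta_*^2L$ has spectral gap at least $\theta_*^2\psi(g)^2/8=\Lambda$.

For the Normal target $\psi(g)=\sqrt{2/\pi}$. Hence $\theta_*=\pi q$, and the gap is $\theta_*^2/2=2\pi\Lambda$. \done

\subsection{Sharpness of the constant}

Put $r_t=q/(c\theta_t)$ and $\eps=c^2/q=1/(2\pi q)$. Then $\theta_t^2=\kappa/r_t^2$ and $dr_t=\kappa\eps\,(g(X_t)-r_t)\,dt$. So $(X_t,r_t)$ has generator $\kappa\cA$, where
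\[
\cA f=r^{-2}Lf+\eps\,(g-r)\,\partial_rf .
\]

\begin{lem}\label{lem:lyap}
Let $H$ be open, $x_0\in H$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] If $f>0$ is $C^2$ and $\cA f\le-\lambda f$ on $H\times(0,\infty)$, then
\[
E[f(X_t,r_t);\tau_H>t]\le f(x_0,r_0)\,e^{-\kappa\lambda t}.
\]
\item[(ii)] If $F>0$ is $C^2$ and $LF\le-(\lambda g^2+a)F$ on $H$ for some $a>0$, then $E[F(X_t);\tau_H>t]\le Ce^{-\kappa\lambda t}$, with $C$ independent of $t$.
\end{enumerate}
\end{lem}

\textbf{Proof:} Stop $e^{\kappa\lambda t}f(X_t,r_t)$ when $(X,r)$ leaves a compact subset of $H\times(0,\infty)$. By It\^o's formula the result is a nonnegative supermartingale. Exhausting by compact sets gives (i).

For (ii), take $r_*=\sqrt{a/\lambda}$ and $f=F(x)(r+r_*)^{2\lambda/\eps}$. With $v=g/r$ and $\varrho=r/(r+r_*)$,
\[
-\frac{\cA f}{\lambda f}\ \ge\ v^2+\frac{r_*^2}{r^2}-2\varrho(v-1)
=1+(v-\varrho)^2+\frac{r_*^2}{r^2}-(1-\varrho)^2\ \ge\ 1,
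\]
because $0<1-\varrho<r_*/r$. Now use (i) and $f\ge r_*^{2\lambda/\eps}F$. \done

\textbf{Proof of Theorem \ref{thm:sharp}:} (a) Here $g=1$ almost everywhere. So $\theta_t$ is deterministic and converges to its equilibrium $q/c=\theta_*$. Thus $\mu$ is invariant, and $P_t$ acts on $L^2(\mu)$ as $P_t^*$ acts on $L^2(\psi)$. Both inequalities of Theorem \ref{thm:compare} are therefore equalities, and $L$ has gap $1/8$.

The drift of $Y$ is bounded, so the density of $Y_1$ has a Gaussian upper bound, and its ratio to $\psi$ lies in $L^2(\psi)$. Hence $\|P(Y_s\in\cdot)-\psi\|_{TV}\le Ce^{-s/8}$. Since $S(t)$ is deterministic and $S(t)/t\to\kappa$, equality holds in Theorem \ref{thm:main}(c).

(b) The function $F=e^{V/2}$ is bounded away from zero, and $LF/F=\Delta V/4-g^2/8$ outside a compact set. Given $\lambda\in(0,1/8)$, the hypotheses provide $R,a>0$ with $LF\le-(\lambda g^2+a)F$ on $\{|x|>R\}$. Lemma \ref{lem:lyap}(ii) gives $\underline\gamma(H)\ge\kappa\lambda$. The upper bound is Theorem \ref{thm:main}(a).

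(c) The upper bound follows from Theorem \ref{thm:main}(a) as $k\uparrow\alpha-1$. For the lower bound put $y=1+x$. On $H$ we have $g=\alpha/y$ and
\[
Ly^p=-\ell(p)\,g^2y^p,\qquad \ell(p)=\frac{p(\alpha+1-p)}{2\alpha^2}.
\]
Take $p=(\alpha+1)/2$, $\ell_0=\ell(p)=(1+1/\alpha)^2/8$ and $j=2\ell_0/\eps$. Since $\eps\ge1$, we have $j<1<p$, so $\ell_1=\ell(p-j)$ is positive. With $v=g/r=\alpha/(yr)$,
\[
\cA(y^pr^j)=-\ell_0\bigl(1+(v-1)^2\bigr)y^pr^j,\qquad \cA y^{p-j}=-\ell_1v^2y^{p-j}.
\]
For $0<\lambda<\ell_0$ and $f=y^pr^j+\delta y^{p-j}$, this gives
\[
(\cA+\lambda)f\le y^{p-j}\bigl[-(\ell_0-\lambda)(\alpha/v)^j+\delta(\lambda-\ell_1v^2)\bigr].
\]
The bracket is negative when $v^2\ge\lambda/\ell_1$. For the remaining $v$ the quantity $(\alpha/v)^j$ is bounded away from zero, so the bracket is negative once $\delta>0$ is small. Since $f\ge\delta$, Lemma \ref{lem:lyap}(i) gives $\underline\gamma(H)\ge\kappa\lambda$. Let $\lambda\uparrow\ell_0$. \done

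\subsection{The Normal target}

\textbf{Proof of Theorem \ref{thm:normal}:} By symmetry assume $x_0>0$, and write $\tau=\tau_{(0,\infty)}$. Here $Y$ is an Ornstein--Uhlenbeck process, so $X_t$ is integrable by (\ref{Sbound}). Reflection at time $\tau$ gives
\begin{equation}\label{mean}
E(X_t)=E[X_t;\tau>t]\ \ge\ R\,P(\tau_{(R,\infty)}>t),\qquad 0<R<x_0 .
\end{equation}
On the positive half-line $g(x)=x$.

\underline{Step 1: all $q$.} By (\ref{mean}) and Theorem \ref{thm:main}(a), $\overline\lambda(q)\le\Lambda$. For $0<b<1/3$, the function $F=xe^{bx^2/2}$ satisfies $F\ge x$ and
\[
\frac{LF}{F}=-\frac{b(1-b)}2\,x^2-\frac{1-3b}2\qquad\text{on }(0,\infty).
\]
Lemma \ref{lem:lyap}(ii) gives $\underline\lambda(q)\ge\kappa b(1-b)/2$. Letting $b\uparrow1/3$, we get $\underline\lambda(q)\ge\kappa/9=2\pi q^2/9$.

\underline{Step 2: $q\to0$, that is, $\eps\to\infty$.} Fix $R\in(0,x_0)$. On $H=(R,\infty)$, with $z=x-R$, use the admissible function $h=z^2e^{x^2/3}$. Then $m\propto z^2e^{-x^2/6}$ and $u=2/z+2x/3$. At $R=0$ we have $m(x^2)=9$ and $m(x^{-2})=1/3$. By dominated convergence,
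\begin{equation}\label{89}
m(x^2)\to9\quad\text{and}\quad m(u^2)\to\tfrac43+\tfrac83+4=8\qquad\text{as }R\downarrow0 .
\end{equation}

Work under $Q$, whose generator $L_Q$ does not depend on $q$. Put $\rho_s=q/(c\vt_s)$ and $\zeta_s=1/\rho_s$. By (\ref{ode}),
\[
\kappa T(s)=\int_0^s\rho_v^2\,dv,\qquad \zeta'=\eps(\rho-Y),\qquad(\zeta^2)'=2\eps(1-Y\zeta).
\]
Since $Y>R$, the last equation gives
\begin{equation}\label{zeta}
\zeta_s^2\le\zeta_0^2+2\eps s,\qquad R\int_0^s\zeta_v\,dv\le s+\frac{\zeta_0^2}{2\eps}.
\end{equation}
Given a small $\delta>0$, choose $\varphi\in C_c^\infty(H)$ with $m((x-\varphi)^2)<\delta$. It\^o's formula yields
\[
\eps\int_0^s\varphi(Y)(\rho-Y)\,dv=\bigl[\varphi(Y)\zeta\bigr]_0^s-\int_0^s\zeta\,L_Q\varphi(Y)\,dv-\int_0^s\zeta\,\varphi'(Y)\,dB .
\]
Keep $\eps$ fixed and let $s\to\infty$. By (\ref{zeta}), the first term on the right is $O(\sqrt s)$ and the third has variance $O(s^{3/2})$. The second is at most $C_0s+O(1)$ in absolute value, where $C_0=\sup|L_Q\varphi|/R$ does not depend on $q$. Now
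\[
\rho^2\ \ge\ 2\varphi\rho-\varphi^2=Y^2-(Y-\varphi)^2+2\varphi\,(\rho-Y),
\]
with $\varphi$ evaluated at $Y$. Together with Proposition \ref{prop:erg}, this shows that $Q(\kappa T(s)>as)\to1$ for $a=m(x^2)-\delta-2C_0/\eps$. This number is positive for large $\eps$. Lemma \ref{lem:tilt} and (\ref{mean}) give
\[
\limsup_{q\to0}\frac{\overline\lambda(q)}{\Lambda}\le\frac{m(u^2)}{m(x^2)-\delta}.
\]
Let $\delta\downarrow0$ and then $R\downarrow0$. By (\ref{89}) the right side tends to $8/9$, and $8\Lambda/9=2\pi q^2/9$.

\underline{Step 3: $q\to\infty$, that is, $\eps\to0$.} For $x,r>0$ put $w=x-r$ and
\[
f_0=x+\sqrt{1+x},\qquad f_1=e^{x^2/4}\,r^{1/(4\eps)},\qquad f_2=e^{-w^2/4}f_1 .
\]
We have $Lx=-x/2$ and $L\sqrt{1+x}=-\frac{1+2x+2x^2}{8(1+x)^2}\sqrt{1+x}$, so $\cA f_0\le-f_0/(8r^2)$. Differentiation gives
\[
\cA f_1=\Bigl(-\frac18+\frac{2-w^2}{8r^2}\Bigr)f_1,\qquad \cA f_2=\Bigl(-\frac18+\frac{\eps w^2}{2}\Bigr)f_2 .
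\]
Let $K=\eps^{-1/2}$ and $f=f_0+Kf_1+K^2f_2$. Then $(\cA+\frac18)f\le D_0+D_1+D_2$, where
\[
D_0=\frac{f_0}{8}\Bigl(1-\frac1{r^2}\Bigr),\qquad D_1=\frac{K(2-w^2)_+}{8r^2}f_1,\qquad D_2=\frac{w^2e^{-w^2/4}}2f_1 .
\]
Everywhere $D_2\le f_1\le f/K$. For the other two terms there are two cases.

Suppose $r\ge1/2$. Then $D_1\le Kf_11_{\{w^2\le2\}}\le2Kf_2\le2f/K$. The term $D_0$ is positive only if $r>1$, and in that case $D_0\le f_0/8\le e^{x^2/4}\le f_1\le f/K$.

Suppose $r<1/2$. Then $D_0\le-3/(32r^2)$. The term $D_1$ vanishes unless $x<2$, so $D_1\le eK\,2^{-1/(4\eps)}/(4r^2)$. Hence $D_0+D_1\le0$ for all small $\eps$.

So for small $\eps$ we have $\cA f\le-(\frac18-4\sqrt\eps)f$ everywhere. Since $f\ge x$, Lemma \ref{lem:lyap}(i) and (\ref{mean}) give $\underline\lambda(q)\ge(1-32\sqrt\eps)\Lambda$. With Step 1, Steps 2 and 3 prove both limits. \done

\begin{rmk}
The almost sure bound asked for in \citep[Remark 7]{BB2} does hold. For the Normal target, Lemma \ref{lem:clock} and Proposition \ref{prop:erg} give, almost surely,
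\[
2\pi q^2\le\liminf_{t\to\infty}\frac1t\int_0^t\theta_u^2\,du\le\limsup_{t\to\infty}\frac1t\int_0^t\theta_u^2\,du\le\pi^2q^2 .
\]
A constant scale in this range would make the mean decay with exponent at least $\pi q^2$. By Theorem \ref{thm:normal} the true exponent is at most a quarter of that, so the typical speed of the clock does not give the rate.
\end{rmk}

\begin{rmk}
The discussion of rates in \citep{BB2} starts from the formula $E(X_t)=x_0E(e^{-S(t)/2})$. We have used neither this formula nor any other result of \citep{BB2}, and in fact the formula fails for small $q$. The process $\exp\{Y_s^2/4-s/4+\frac18\int_0^sY_v^2\,dv\}$ is a positive local martingale. Stopping it at $S(t)$ and using Lemma \ref{lem:clock}, we get
\[
E\Bigl[e^{-S(t)/4}\bigl(1+2qS(t)/\theta_0^2\bigr)^{-\Lambda/q}\Bigr]\le e^{x_0^2/4}\,e^{-\Lambda t}.
\]
Hence $E(e^{-S(t)/2})\le Ce^{-\Lambda t}$. For $x_0\neq0$ and small $q$, however, Theorem \ref{thm:normal} gives $\overline\lambda(q)<\Lambda$.
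\end{rmk}

\section{Conclusion}\label{sec:conc}

For positive, locally Lipschitz targets with all moments, the AMCMC diffusion cannot converge in $L^2$, or in a weighted supremum norm, at a rate above $\pi q^2/4$. The Laplace density attains this rate in $L^2$. Every target covered by Theorem \ref{thm:sharp}(b), including every Normal law, approaches it as the exit exponent of distant half-spaces. For even log-concave targets on the line, fixing the scale at $\theta_*$ is always at least as fast in $L^2$.

Three questions remain. For polynomial tails, Theorem \ref{thm:sharp}(c) shows that the relative excess over $\Lambda$ has order $1/\alpha$ when $q\le1/(2\pi)$, but does not give its coefficient. For the Normal target, the two-sided estimate concerns the mean, and even functions of $X_t$ may converge more slowly. Finally, all our results are about the diffusion. We have not proved corresponding bounds for the discrete algorithm at a fixed $n$.

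\end{document}
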